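# Input-Sparsity Sketching of Gaussian, Laplace and Matérn Kernels with Applications in Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explicit matrix can be sketched in one pass and in input-sparsity time. Kernel matrices of high-dimensional data have resisted the same treatment. Random Fourier features need about $n/\lambda$ features, where $\lambda$ is the ridge parameter. The sketches for the Gaussian kernel that avoid this cost pay a polynomial in the radius of the data or an exponential in its dimension. In this paper, we remove all three costs. We construct a data-oblivious map with $\tilde O(s/\epsilon^2)$ features, where $s$ is the statistical dimension, which gives a $(1\pm\epsilon)$ spectral approximation of the regularized kernel matrix. A point $x$ is mapped in time $\tilde O((\mathrm{nnz}(x)+s)/\epsilon^2)$, whatever the radius and the bandwidth. For constant $\epsilon$, both bounds are optimal up to logarithmic factors. They hold for the Gaussian, Laplace, Matérn and rational quadratic kernels. We apply the map to kernel ridge regression and to single-pass kernel PCA.

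## 1 Introduction

Kernel methods work with an $n\times n$ symmetric positive semi-definite (SPSD) matrix $K$. It is given implicitly by a data matrix $X\in\mathbb R^{n\times d}$ with rows $x_1,\dots,x_n$. The basic example is the Gaussian kernel $K_{ab}=\exp(-\|x_a-x_b\|^2/2)$, where the bandwidth has been absorbed into $X$. In this paper, we look for a thin matrix $Z$ such that

$$(1-\epsilon)(K+\lambda I)\preceq ZZ^T+\lambda I\preceq(1+\epsilon)(K+\lambda I).\tag{1.1}$$

This is the standard guarantee for kernel approximation (Avron et al., 2017). The natural width of $Z$ is the *statistical dimension* $s_\lambda(K)=\mathrm{tr}\,K(K+\lambda I)^{-1}$.

Our starting point is the work of Ye, Wang, Zhang and Zhang (2019), who apply sketched matrix regression to single-pass SVD and to kernel approximation. Their SVD algorithm reads the input once and runs in input-sparsity time. Their kernel algorithm, like other Nyström methods, first evaluates $c$ columns of $K$, and each column costs a product with $X$. This leads to the following question.

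*Can a kernel matrix be sketched as cheaply as the data matrix itself?*

We seek an *oblivious* sketch. This is a random map $z$, drawn without seeing the data, such that the rows of $Z$ are $z(x_1),\dots,z(x_n)$.

The closest previous result is due to Ahle et al. (2020). They truncate the Taylor series of the Gaussian kernel, so the number of features and the running time are both polynomial in the radius $R=\max_a\|x_a\|$. The radius is large whenever the bandwidth is small. Moreover, non-smooth kernels such as the Laplace kernel are mixtures of Gaussians of arbitrarily small bandwidth. For them, the difficulty arises even when the data lie in the unit ball.

Our contributions are the following.

1. We give an oblivious sketch of the Gaussian kernel with $\tilde O(s_\lambda/\epsilon^2)$ features and running time $\tilde O((\mathrm{nnz}(X)+ns_\lambda)/\epsilon^2)$. There is no dependence on the radius (Theorem 1).
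2. We obtain the same bounds for the Laplace, Matérn, powered exponential and rational quadratic kernels (Theorem 2). To our knowledge, no such sketch was known for the Laplace or Matérn kernels in high dimension, even for bounded data.
3. We solve kernel ridge regression to relative error $\epsilon$ in time $\tilde O(\mathrm{nnz}(X)+ns_\lambda^2/\epsilon^4)$ (Theorem 3).
4. We compute a $(1+\epsilon)$-approximate rank-$k$ kernel PCA in one pass and in time $\tilde O(\mathrm{nnz}(X)+nk^2/\epsilon^4)$. An additive error $\zeta$ enters the cost only through $\log(1/\zeta)$ (Theorem 4).

**More Related Literature.** Random Fourier and random binning features were introduced by Rahimi and Recht (2007). Avron et al. (2017) showed that Fourier features need about $n/\lambda$ samples for (1.1) in the worst case. They also gave a better sampling distribution for low-dimensional bounded data. Erdélyi, Musco and Musco (2020) obtained radius-free oblivious embeddings in low dimension. In high dimension, Woodruff and Zandieh (2020, 2022) and Song et al. (2021) improved on Ahle et al., but their Gaussian bounds remain polynomial in $R$. Binning features were analyzed by Kapralov et al. (2020), with a bound proportional to $n/\lambda$.

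Several of our ingredients come from earlier work.

- We compress tensor products with the tensor SRHT of Ahle et al.
- Fast structured frequencies go back to Le, Sarlós and Smola (2013), and quadrature features to Dao, De Sa and Ré (2017).
- Our stratification is a form of Latin hypercube sampling (McKay et al., 1979).
- Lemma 3 is the usual level-$k$ argument (O'Donnell, 2014).
- Lemma 5 iterates a linear matrix inequality, a strategy developed systematically by Bandeira et al. (2025).

The main new idea is to narrow the kernel gradually, by taking tensor products of Fourier feature vectors at geometrically increasing scales.

## 2 Preliminary

Section 2.1 fixes notation, Section 2.2 states the cost model, and Section 2.3 defines the two sketches that we use.

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. For a random matrix $Y$, let $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. The orthonormal Hermite polynomials of the standard Gaussian are $h_k$, and $h_\alpha(w)=\prod_a h_{\alpha_a}(w_a)$.

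The inputs to our construction are $n$, $d$, a number $s\in[1,n]$, a number $\lambda_0\in(0,1]$, and $\epsilon,\delta\in(0,1/2)$. Put

$$N=\max\Big\{N_0,\frac{nd}{\lambda_0\epsilon\delta}\Big\},\qquad \ell=\lceil\ln N\rceil,$$

where $N_0$ is a sufficiently large absolute constant. The notation $\tilde O$ hides a fixed power of $\ell$.

### 2.2 Computation cost

We count real arithmetic operations, including floor, sine and cosine. A Walsh–Hadamard transform of length $m$ costs $O(m\log m)$, and so does a convolution over $\mathbb F_2^{\log_2m}$. One-dimensional quadrature rules do not depend on the data and are precomputed. The random numbers attached to a coordinate of $\mathbb R^d$ are drawn when that coordinate is first used.

### 2.3 Matrix sketching

**Tensor SRHT.** Let $y\in\mathbb C^{M_1}$ and $z\in\mathbb C^{M_2}$, padded with zeros so that both lengths are powers of two. Let $H,H'$ be orthogonal Walsh–Hadamard matrices and $D,D'$ independent diagonal sign matrices. Let $(a_i,b_i)_{i\le M}$ be independent uniform index pairs. The linear map $S$ is defined by

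$$S(y\otimes z)=\sqrt{M_1M_2/M}\,\big[(HDy)_{a_i}(H'D'z)_{b_i}\big]_{i\le M}.$$

**Stratified circulant block.** Let $\nu$ be the Gauss–Hermite rule with $2\ell^3$ nodes. It is a probability measure supported in $[-2\sqrt{2\ell^3},2\sqrt{2\ell^3}]$. Its moments of order less than $4\ell^3$ equal those of $\mathcal N(0,1)$.

Let $m\ge2$ be a power of two. Cut $\nu$ at its quantiles into $m$ pieces of equal mass, so that $\nu=\frac1m\sum_c\nu_c$. Fewer than $2\ell^3$ of the probability measures $\nu_c$ are not point masses. We call these *exceptional*.

Index the pieces by $\mathbb F_2^{\log_2m}$, and let $\pi$ be a uniformly random permutation of this set. For each coordinate $a\le d$, independently draw a uniform shift $\eta_a$ and values $V_{a,c}\sim\nu_c$. The block $W\in\mathbb R^{m\times d}$ is

$$W_{ia}=V_{a,\pi(i+\eta_a)}.$$

Given $\pi$, the columns of $W$ are independent, and each row has law $\nu^{\otimes d}$.

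To compute $Wx$, add each $x_a$ to bucket $\eta_a$, and convolve the buckets with the table of non-exceptional values. Then add the exceptional entries one at a time. The cost is $O(\ell^3\,\mathrm{nnz}(x)+m\log m)$.

## 3 Fast Oblivious Kernel Sketching

Write $\Gamma_t=[\exp(-t\|x_a-x_b\|^2/2)]_{ab}$. Fourier features approximate $\Gamma_1$ poorly because rare frequencies can have very large leverage. However, we can factor

$$\Gamma_t=\Gamma_{(1-\theta)t}\circ\Gamma_{\theta t}.$$

Suppose that only the second factor is replaced by Fourier features. The first factor then smooths the leverage, and hypercontractivity shows that the result is nearly flat once $1/\theta$ is polylogarithmic.

We repeat this step on the first factor until its scale is negligible. The outcome is an entrywise product of polylogarithmically many Gram matrices. Its feature vector is a tensor product, which can be sketched without being formed.

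We use the parameters

$$\theta=\ell^{-14},\qquad q=\ell^2/\theta,\qquad t_j=(1-\theta)^{q-j},\qquad \gamma=\frac{\epsilon}{\ell q},\qquad M\approx\frac{\ell^9q^2s}{\gamma^2},$$

where $\approx$ means rounding up to a power of two. The height $m$ and the number $B$ of the blocks are chosen in one of two ways:

$$\text{(i)}\ \ m\approx2s,\ \ B=\lceil\ell^6/\gamma^2\rceil;\qquad\qquad\text{(ii)}\ \ m\approx\frac{16qs^2}{\gamma^2\delta},\ \ B=1.$$

> **Algorithm 1: Oblivious features for the Gaussian kernel.**
>
> 1. **Setup.** Draw one permutation $\pi$. Given $\pi$, draw $qB$ independent blocks, and stack them into $W_1,\dots,W_q\in\mathbb R^{Bm\times d}$. For $r\le\ell^2$, draw $g_r\sim\mathcal N(0,I_d)$ and $b_r$ uniform in $[0,1]$. Draw independent tensor SRHTs $S_j$ with $M$ rows.
> 2. **Input:** a point $x\in\mathbb R^d$.
> 3. For $j\le q$, set $z_j=(Bm)^{-1/2}\exp(\mathrm i\sqrt{\theta t_j}\,W_jx)$, with the exponential taken entrywise.
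> 4. For $r\le\ell^2$, set $z_{q+r}=(1,0)$ if $\lfloor g_r^Tx/N^5+b_r\rfloor$ is even, and $z_{q+r}=(0,1)$ otherwise.
> 5. Set $y=z_1$. For $j=2,\dots,q+\ell^2$, replace $y$ by $S_j(y\otimes z_j)$.
> 6. **Output:** $z(x)=(\mathrm{Re}\,y,\mathrm{Im}\,y)\in\mathbb R^{2M}$.

### 3.1 Error Analysis and Computation Complexity

**Theorem 1.** *Let $K$ be the Gaussian kernel matrix of any $n$ points in $\mathbb R^d$, and let $\lambda\ge\lambda_0$ satisfy $s_\lambda(K)\le s$. Algorithm 1 produces $\tilde O(s/\epsilon^2)$ features, and they satisfy (1.1) with probability at least $1-\delta$. The time to compute $z(x)$ is*

$$\tilde O\Big(\frac{\mathrm{nnz}(x)+s}{\epsilon^2}\Big)\ \text{ in setting (i)},\qquad\tilde O\Big(\mathrm{nnz}(x)+\frac{s^2}{\epsilon^2\delta}\Big)\ \text{ in setting (ii)}.$$

**Remark 1.** The linear dependence on $s$ is necessary. For widely separated points and $\lambda=1$, the matrix $K$ tends to $I$ and $s_\lambda(K)$ tends to $n/2$, while (1.1) forces $Z$ to have rank $n$. For constant $\epsilon$, setting (i) therefore costs only a polylogarithmic factor more than reading $x$ and writing a feature vector of the necessary length.

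**Remark 2.** We chose the powers of $\ell$ to keep the proof short, and they are large. The theorem is an asymptotic result, and we make no claim about practical speed.

### 3.2 Extensions

By Schoenberg's theorem (1938), a continuous normalized radial kernel is positive definite in every dimension exactly when it has the form

$$\kappa(x,y)=\int e^{-t\|x-y\|^2/2}\,d\mu(t)\tag{3.1}$$

for a probability measure $\mu$ on $[0,\infty)$. We call $\kappa$ *admissible* if $\int(t^c+t^{-c})\,d\mu<\infty$ for some $c>0$. The following kernels are admissible.

- Matérn kernels, including the Laplace kernel $e^{-\|x-y\|}$. Here $\mu$ is an inverse gamma law.
- Rational quadratic kernels. Here $\mu$ is a gamma law.
- The kernels $e^{-\|x-y\|^\beta}$ with $0<\beta<2$. Here $\mu$ is a positive stable law.

**Theorem 2.** *Every admissible kernel has an oblivious feature map with the guarantees of Theorem 1. The hidden constants depend on the shape of the kernel, but not on its bandwidth or on the data. The same holds for $e^{-\|x-y\|_1}$ on $[-R,R]^d$, with an additional factor polylogarithmic in $R+2$.*

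## 4 Application to SPSD Matrix Approximation

### 4.1 Kernel ridge regression

Given $y\in\mathbb R^n$, kernel ridge regression asks for $\alpha=(K+\lambda I)^{-1}y$. We return $\tilde\alpha=(ZZ^T+\lambda I)^{-1}y$, which requires no entry of $K$. Let $\|v\|_A^2=v^TAv$.

**Theorem 3.** *For an admissible kernel with $s_\lambda(K)\le s$, one can compute $\tilde\alpha$ in time $\tilde O(\mathrm{nnz}(X)+ns^2/\epsilon^4)$ such that, with probability at least $0.99$,*

$$\|\tilde\alpha-\alpha\|_{K+\lambda I}\le\epsilon\|\alpha\|_{K+\lambda I}.$$

### 4.2 Comparison with Previous Work

Table 1 compares methods that achieve (1.1) for the Gaussian kernel in high dimension.

**Table 1.** Costs for constant $\epsilon$, omitting logarithmic factors.

| Method | Oblivious | Features | Time |
|---|---|---|---|
| Fourier features (Avron et al., 2017) | yes | $n/\lambda$ | $(\mathrm{nnz}(X)+n)\,n/\lambda$ |
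| Recursive Nyström (Musco and Musco, 2017) | no | $s$ | $ns$ kernel evaluations, plus $ns^2$ |
| Ahle et al. (2020) | yes | $\mathrm{poly}(R)\,s$ | $\mathrm{poly}(R)(\mathrm{nnz}(X)+ns)$ |
| Woodruff and Zandieh (2020) | no | $s$ | $\mathrm{poly}(R)(\mathrm{nnz}(X)+ns^2)$ |
| **Algorithm 1** | **yes** | $s$ | $\mathrm{nnz}(X)+ns$ |

Our guarantee differs from that of Ye et al., who bound $\|K-\tilde K\|_F$ relative to the best core matrix for given columns. There is a known obstacle to fast Frobenius bounds. Musco and Woodruff (2017) showed that a relative-error rank-$k$ Frobenius approximation of a Gaussian kernel matrix is as hard as multiplying $X$ by an arbitrary $d\times k$ matrix. Theorem 1 shows that this obstacle does not apply to (1.1).

## 5 Application in Single-Pass Kernel PCA

### 5.1 Algorithm Description

Write $K=\Phi\Phi^T$. For an orthogonal projector $P$ of rank $k$, define

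$$\mathrm{cost}(P)=\|\Phi-P\Phi\|_F^2=\mathrm{tr}\,(I-P)K.$$

Kernel PCA minimizes this cost over all such $P$. Kernel $k$-means minimizes it over cluster projectors.

> **Algorithm 2: Single-pass kernel PCA.**
>
> 1. **Input:** $X$, a rank $k$, and $\epsilon,\zeta\in(0,1/2)$.
> 2. Draw the map of Theorem 2 with $s=\min(2k,n)$, $\lambda_0=\zeta/k$, accuracy $\epsilon/40$ and $\delta=0.01$.
> 3. Read $X$ once and form $Z$.
> 4. **Output:** the top $k$ left singular vectors $U$ of $Z$.

### 5.2 Algorithm Analysis

**Theorem 4.** *For an admissible kernel, with probability at least $0.99$,*

$$\mathrm{cost}(UU^T)\le(1+\epsilon)\min_P\mathrm{cost}(P)+\zeta.$$

*On the same event, minimizing $\|Z-PZ\|_F$ over any family of rank-$k$ projectors gives this guarantee relative to that family.*

*In setting (ii), the running time is $\tilde O(\mathrm{nnz}(X)+nk^2/\epsilon^4)$. In setting (i), the algorithm also accepts additive updates to the entries of $X$ in any order, using space $\tilde O((nk+d)/\epsilon^2)$ and time $\tilde O(\epsilon^{-2})$ per update.*

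### 5.3 Comparison with Previous Work

Musco and Woodruff (2017) gave an algorithm for this problem whose leading term is $\mathrm{nnz}(X)$. Its additional term is superquadratic in $n$ and polynomial in the inverse of an eigenvalue of $K$. In Theorem 4, the additional term is linear in $n$. Taking $\zeta$ below $\epsilon$ times the optimal cost gives a purely relative error at a polylogarithmic price. Up to logarithms, the running time thus has the same form as that of the single-pass SVD of Ye et al. for an explicit matrix.

## 6 Conclusion

We have shown that the standard radial kernels have oblivious sketches of nearly optimal size that can be applied in nearly input-sparsity time. The bounds do not depend on the radius or the bandwidth, and they depend only polylogarithmically on the dimension. It remains open to reduce the logarithmic factors to a practical level.

## Appendix A. Proof of Theorem 1

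Throughout, $p=2\ell^2$. Absolute constants are absorbed into spare powers of $\ell$ by taking $N_0$ large. A quantity is *negligible* if it is $N^{-\omega(1)}$, uniformly in the data. The numbers $n,d,m,B,M,q,1/\gamma,1/\lambda,1/\delta$ are all $N^{O(1)}$, so multiplying by them preserves negligibility.

We use four known facts.

**(F1) Schur product theorem.** If $A\preceq A'$ and $C\succeq0$, then $A\circ C\preceq A'\circ C$.

**(F2) Hypercontractivity** (O'Donnell, 2014). Let $U_\rho$ be the Gaussian noise operator, so that $U_\rho h_\alpha=\rho^{|\alpha|}h_\alpha$. Then $\|U_\rho f\|_{L^2}\le\|f\|_{L^{1+\rho^2}}$. Also, a polynomial of degree $k$ in independent Gaussians or signs satisfies $\|f\|_{L^p}\le p^{k/2}\|f\|_{L^2}$. Both statements hold for Hilbert-space values. For $k\le\ell$, the second also holds under $\nu^{\otimes d}$, because $\|f\|^p$ is then a polynomial of degree at most $2\ell^3$.

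**(F3) Matrix Burkholder–Rosenthal inequality** (Junge and Xu, 2003; the constant is from Randrianantoanina, 2007). Let $Z_a$ be martingale differences of size $n_1\times n_2$ with $n_1+n_2\le e^p$. Let $\mathbb E_a$ denote expectation conditional on the past. For an absolute constant $c_0$,

$$\Big\|\sum_aZ_a\Big\|_{L^p}\le c_0p\Big(\Big\|\sum_a\mathbb E_aZ_aZ_a^*\Big\|_{L^{p/2}}^{1/2}+\Big\|\sum_a\mathbb E_aZ_a^*Z_a\Big\|_{L^{p/2}}^{1/2}+\Big(\sum_a\|Z_a\|_{L^p}^p\Big)^{1/p}\Big).$$

The published form uses the Schatten $p$-norm, which here is within a factor $e$ of the spectral norm.

**(F4) Matrix Bernstein inequality** (Tropp, 2012). Let $Y_i$ be independent centered Hermitian $n\times n$ matrices with $\|Y_i\|\le b$ and $\|\sum\mathbb EY_i^2\|\le v$. Then $\Pr(\|\sum Y_i\|\ge u)\le2n\exp(-u^2/(2v+2bu/3))$.

We first show that the entries in one column of a block are weakly correlated.

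**Lemma 1.** *For $1\le k\le\ell$, we have $|h_k|\le\ell^{2k}$ on the support of $\nu$. Moreover, except with negligible probability over $\pi$, every such $k$, every column $a$, and all fixed matrices $A_1,\dots,A_m$ of equal size satisfy*

$$\mathbb E\,YY^*\preceq\ell^2\sum_iA_iA_i^*,\qquad\text{where }Y=\sum_ih_k(W_{ia})A_i.\tag{A.1}$$

*Proof.* For $g\sim\mathcal N(0,1)$, we have $\sqrt{k!}\,h_k(w)=\mathbb E(w+\mathrm ig)^k$. Hence $|h_k(w)|\le(|w|+\sqrt k)^k\le\ell^{2k}$ on the support of $\nu$.

It suffices to prove (A.1) for scalars $A_i$, since the scalar case can be applied to each entry of $Y^*u$. Put $f(c)=\int h_k\,d\nu_c$. Then $\sum_cf(c)=0$ and $\sum_cf(c)^2\le m$.

Given $\eta_a$, the entries of the column are independent. The expected conditional variance of $Y$ is therefore at most $\sum|A_i|^2$.

The conditional mean is the convolution $\sum_iA_if(\pi(i+\eta_a))$. Its mean square is at most

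$$\frac1m\max_\chi\Big|\sum_cf(c)\chi(\pi^{-1}c)\Big|^2\cdot\sum_i|A_i|^2,$$

where $\chi$ ranges over the characters of the group. The trivial character contributes zero. For any other character, $\chi\circ\pi^{-1}$ is a uniform balanced sign vector. Independent signs are balanced with probability at least $1/(m+1)$. So by Hoeffding's inequality, the squared sum exceeds $(\ell^2-1)m$ with probability at most $2(m+1)e^{-(\ell^2-1)/2}$. A union bound over $\chi$ and $k$ finishes the proof. ∎

We fix such a $\pi$. Next, we use Step 4 to separate very distant points. Let $C_0$ be the Gram matrix of the vectors $\bigotimes_rz_{q+r}(x_a)$. Its $(a,b)$ entry is $1$ if all parities of $x_a$ and $x_b$ agree, and $0$ otherwise. Define

$$K_t=C_0\circ\Gamma_t.$$

**Lemma 2.** *With probability at least $1-\delta/4$, both $\|K_1-K\|$ and $\|K_{t_0}-C_0\|$ are negligible, and $s_\lambda(K_t)\le2s$ for all $0\le t\le1$.*

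*Proof.* Fix a difference $\Delta=x_a-x_b$, and put $u=g_r^T\Delta/N^5$.

If $\|\Delta\|\le\ell$, the $r$-th parities differ with probability at most $\mathbb E|u|\le\ell/N^5$.

Given $u$, the parities agree with probability

$$1-\mathrm{dist}(u,2\mathbb Z)=\frac12+\sum_{j\ge1\text{ odd}}\frac{4\cos(\pi ju)}{\pi^2j^2}.$$

If $\|\Delta\|\ge N^5$, the mean of this quantity is at most $\frac12+\frac12e^{-\pi^2/2}<0.51$.

So with probability at least $1-n^2(\ell^3N^{-5}+0.51^{\ell^2})\ge1-\delta/4$, the matrix $C_0$ equals $1$ on all pairs of the first kind and $0$ on all pairs of the second. On this event, the entries of $K-K_1$ are at most $e^{-\ell^2/2}$. The entries of $C_0-K_{t_0}$ are at most $t_0N^{10}\le e^{-\ell^2}N^{10}$. Weyl's inequality then gives $s_\lambda(K_1)\le2s$.

Finally, $K_1=\mathbb E\,D_\omega K_tD_\omega^*$, where $D_\omega=\mathrm{diag}(e^{\mathrm i\omega^Tx_a})$ and $\omega\sim\mathcal N(0,(1-t)I)$. The function $s_\lambda$ is concave and unitarily invariant, so $s_\lambda(K_t)\le s_\lambda(K_1)$. ∎

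We fix such a $C_0$, and study one scale $t=t_j$ with $j\ge1$. Put $T=(K_t+\lambda I)^{-1/2}$ and

$$F(\omega)=T\Big(C_0\circ\big[e^{\mathrm i\sqrt t\,\omega^T(x_a-x_b)}\big]_{ab}\Big)T,\qquad\hat F_\alpha=\mathbb E\,F(\omega)h_\alpha(\omega),$$

where $\omega\sim\mathcal N(0,I)$. Then

$$F\succeq0,\qquad\mathrm{tr}\,F\le n/\lambda\le N,\qquad\mathbb EF=TK_tT\preceq I,\qquad\mathbb E\,\mathrm{tr}\,F\le2s.$$

The crude bound $N$ enters the Hermite coefficients only through its logarithm.

**Lemma 3.** *For every $k\ge0$, with all maxima and sums taken over $|\alpha|=k$,*

$$\max\|\hat F_\alpha\|^2\le e^2\ell^k,\qquad\Big\|\sum\hat F_\alpha^2\Big\|\le2e^2\ell^ks,\qquad\max\Big\{\sum\|\hat F_\alpha\|_F^2,\ \sum(\mathrm{tr}\,\hat F_\alpha)^2\Big\}\le4e^2\ell^ks^2.$$

*Proof.* Let $f$ take values in a Hilbert space, with $\|f\|\le N$ and $\mathbb E\|f\|\le A$, where $A\ge1$. Then $\mathbb E\|f\|^{1+1/\ell}\le AN^{1/\ell}\le eA$. By (F2) with $\rho^2=1/\ell$,

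$$\sum_\alpha\ell^{-|\alpha|}\|\hat f_\alpha\|^2\le e^2A^2.$$

Let $u$ be a unit vector. The first claim follows by taking $f=u^*Fu$ and $A=1$. For the second, take $f=Fu$. Since $\|Fu\|^2\le\mathrm{tr}F\cdot u^*Fu$, Cauchy–Schwarz allows $A=\sqrt{2s}$. For the last, take $f=F$ or $f=\mathrm{tr}F$, with $A=2s$. ∎

A single frequency $w$ at this scale contributes the matrix

$$Y(w)=T\Big(K_{(1-\theta)t}\circ\big[e^{\mathrm i\sqrt{\theta t}\,w^T(x_a-x_b)}\big]_{ab}\Big)T.$$

It is close to a polynomial of low degree, however far apart the points are.

**Lemma 4.** *Let $P_k(w)=\sum_{|\alpha|=k}\hat F_\alpha h_\alpha(w)$. For $w\sim\nu^{\otimes d}$, the quantity $\mathbb E\|Y(w)-\sum_{k=0}^\ell\theta^{k/2}P_k(w)\|_F^2$ is negligible.*

*Proof.* Since $\|T\|^2\le1/\lambda$, it suffices to treat one entry before multiplying by $T$. Put $\Delta=\sqrt t(x_a-x_b)$, $u=\sqrt\theta\,w^T\Delta$ and $v=(1-\theta)\|\Delta\|^2$. An entry that is not removed by $C_0$ equals $e^{-v/2}e^{\mathrm iu}$. Its Gaussian Hermite coefficients are $\theta^{|\alpha|/2}$ times those of $e^{\mathrm iw^T\Delta}$. So the stated polynomial is the Hermite truncation of $Y$.

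Let $f_1$ and $f_2$ be the Taylor and Hermite truncations of $e^{\mathrm iu}$ at degree $\ell$, and put $r=\ell+1$. Under both $\nu^{\otimes d}$ and the Gaussian law,

$$\mathbb E|e^{\mathrm iu}-f_1|^2\le\frac{\mathbb Eu^{2r}}{r!^2}\le\frac{(2\theta\|\Delta\|^2)^r}{r!}.$$

The polynomial $f_2-f_1$ is an orthogonal projection of $e^{\mathrm iu}-f_1$ in Gaussian $L^2$. It has the same norm under both laws, so it obeys the same bound. The mean square error of the entry is therefore at most

$$4\Big(\frac{2\theta}{1-\theta}\Big)^r\frac{v^re^{-v}}{r!}\le4(3\theta)^{\ell+1},$$

which is negligible. ∎

We now bound matrix polynomials over the dependent rows $w_1,\dots,w_m$ of one block. A polynomial has *pattern* $(k_1,\dots,k_r)$, where every $k_j\ge1$, if it has the form

$$P(w)=\sum_{a_1<\dots<a_r}A_{a_1\dots a_r}\prod_{j=1}^rh_{k_j}(w_{a_j}).$$

Its degree is $k=\sum k_j$. With maxima and sums taken over its coefficients, put

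$$\mu=\max\|A\|,\qquad\sigma^2=\Big\|\sum AA^*\Big\|,\qquad\sigma'^2=\Big\|\sum A^*A\Big\|,\qquad\phi^2=\sum\|A\|_F^2.$$

**Lemma 5.** *Suppose that $k\le\ell$, and that the coefficients have at most $nd^{\ell-r}$ rows and columns. In setting (i),*

*(a) $\big\|[P(w_1),\dots,P(w_m)]\big\|_{L^p}\le\ell^{5k}(\sqrt m\,\sigma+\phi)$;*

*(b) $\big\|\sum_ib_iP(w_i)\big\|_{L^p}\le\ell^{5k}\big(m\mu+\sqrt m(\sigma+\sigma')+\phi\big)$ for all fixed scalars $|b_i|\le1$.*

*In either setting, if $r\ge1$, then*

*(c) $\mathbb E\|\sum_iP(w_i)\|_F^2\le\ell^2m\phi^2$.*

*Proof.* We prove (a) and (b) by induction on $r$. Both are immediate for $r=0$.

For $r\ge1$, put $u=k_r$ and write $P(w)=\sum_ah_u(w_a)Q_a(w)$. Each $Q_a$ has pattern $(k_1,\dots,k_{r-1})$ and depends only on coordinates before $a$. Its four parameters are at most those of $P$. The concatenation $Q=[Q_1,\dots,Q_d]$ has the same shorter pattern, and it has the same $\sigma$ and $\phi$ as $P$. By induction,

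$$\Xi:=\big\|[Q(w_1),\dots,Q(w_m)]\big\|\quad\text{satisfies}\quad\|\Xi\|_{L^p}\le\ell^{5(k-u)}(\sqrt m\,\sigma+\phi).\tag{A.2}$$

We reveal the columns of $W$ in order and apply (F3). Its size condition holds because $(m+1)nd^\ell\le e^p$. We also have $d^{1/p}\le e$ and $m^{1/p}\le e$.

*(a)* The martingale differences are $Z_a=[h_u(W_{ia})Q_a(w_i)]_{i\le m}$. We have

$$\Big\|\sum_a\mathbb E_aZ_aZ_a^*\Big\|=\Xi^2,\qquad\|Z_a\|\le\ell^{2u}\Xi.$$

Apply (A.1) to $Z_a^*$. It shows that $\sum_a\mathbb E_aZ_a^*Z_a$ is at most $\ell^2$ times the block diagonal matrix with blocks $\sum_aQ_a(w_i)^*Q_a(w_i)$. Its norm is therefore at most $\ell^2\max_i\|Q(w_i)\|_F^2$. By (F2), the $L^p$ norm of $\max_i\|Q(w_i)\|_F$ is at most $ep^{(k-u)/2}\phi$. Hence (F3) gives the bound

$$c_0p\Big((1+e\ell^{2u})\|\Xi\|_{L^p}+e\ell\,p^{(k-u)/2}\phi\Big)\le\ell^{5k}(\sqrt m\,\sigma+\phi).$$

*(b)* Now $Z_a=\sum_ib_ih_u(W_{ia})Q_a(w_i)$. By (A.1), $\|\sum_a\mathbb E_aZ_aZ_a^*\|\le\ell^2\Xi^2$, which is controlled by (A.2). The same argument for $P^*$ controls the other variance, with $\sigma'$ in place of $\sigma$.

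Column $a$ is independent of all the $Q_a(w_i)$. Condition on it, and apply (b) inductively to $Q_a$ with weights $b_ih_u(W_{ia})/\ell^{2u}$. Writing $\Sigma=m\mu+\sqrt m(\sigma+\sigma')+\phi$, we obtain $\|Z_a\|_{L^p}\le\ell^{2u}\ell^{5(k-u)}\Sigma$. Hence (F3) gives the bound

$$c_0p\,(2\ell+e\ell^{2u})\,\ell^{5(k-u)}\Sigma\le\ell^{5k}\Sigma.$$

*(c)* Take $b_i=1$. The differences $Z_a$ are orthogonal. Taking traces in (A.1) gives

$$\sum_a\mathbb E\|Z_a\|_F^2\le\ell^2\sum_{a,i}\mathbb E\|Q_a(w_i)\|_F^2=\ell^2m\phi^2.\qquad∎$$

For $1\le j\le q$, let $C_j=[z_j(x_a)^T\overline{z_j(x_b)}]_{ab}$. This matrix is positive semi-definite and has unit diagonal. Put $Y_j=K_{t_{j-1}}\circ C_j$ and $T_j=(K_{t_j}+\lambda I)^{-1/2}$.

**Lemma 6.** *With probability at least $1-\delta/3$, every $1\le j\le q$ satisfies*

$$\|T_j(Y_j-K_{t_j})T_j\|\le\gamma,\qquad\mathrm{tr}(T_jY_jT_j)\le32s.$$

*Proof.* Fix $j$. The matrix $T_jY_jT_j$ is the average of $Y(w)$ over the rows of $W_j$. By Lemma 4 and Markov's inequality, we may replace $Y$ by $\sum_{k\le\ell}\theta^{k/2}P_k$. The resulting error and failure probability are both negligible. The constant term is $P_0=T_jK_{t_j}T_j$.

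Let $E_b$ be the average of the nonconstant terms over block $b$. The matrices $E_b$ are independent and centered. Each $P_k$ is a sum of $2^{k-1}$ polynomials with a fixed pattern, and Lemma 3 bounds the parameters of each.

In setting (i), we have $m\ge2s$, so Lemma 5(b) gives

$$\|E_b\|_{L^p}\le\sum_{k\ge1}\theta^{k/2}\,2^{k-1}\ell^{5k}\cdot4e\,\ell^{k/2}\le1.$$

By (F3), $\|\frac1B\sum_bE_b\|_{L^p}\le3c_0p/\sqrt B\le\gamma/(2e)$. So the norm exceeds $\gamma/2$ with probability at most $e^{-p}$.

In setting (ii), Lemma 5(c) gives

$$(\mathbb E\|E_1\|_F^2)^{1/2}\le\sum_{k\ge1}\theta^{k/2}\,2^{k-1}\,\frac{\ell\cdot2e\,\ell^{k/2}s}{\sqrt m}\le\frac s{\sqrt m}.$$

So the norm exceeds $\gamma/2$ with probability at most $4s^2/(m\gamma^2)\le\delta/(4q)$.

For the trace, (F2) and Lemma 3 give

$$\Big\|\sum_{k\le\ell}\theta^{k/2}\,\mathrm{tr}P_k(w)\Big\|_{L^p}\le2es\sum_{k\ge0}(\theta p\ell)^{k/2}\le4es.$$

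The average over the rows obeys the same bound. It therefore exceeds $4e^2s<30s$ with probability at most $e^{-p}$. A union bound over $j$ completes the proof. ∎

Next, we chain the scales together. Put $G_j=C_0\circ C_1\circ\dots\circ C_j$.

**Lemma 7.** *On the event of Lemma 6,*

$$\|T_q(G_q-K_1)T_q\|\le2q\gamma,\qquad\mathrm{tr}(T_qG_qT_q)\le400q^2s.$$

*Proof.* We claim that

$$(1-\gamma)^{j+1}(K_{t_j}+\lambda I)\preceq G_j+\lambda I\preceq(1+\gamma)^{j+1}(K_{t_j}+\lambda I).$$

For $j=0$, this follows from Lemma 2. For the inductive step, multiply the inequalities for $j-1$ entrywise by $C_j$. Since $I\circ C_j=I$, (F1) compares $G_j+\lambda I$ with $Y_j+\lambda I$. Lemma 6 then compares $Y_j+\lambda I$ with $K_{t_j}+\lambda I$. This proves the claim. The case $j=q$ gives the first bound, because $q\gamma=\epsilon/\ell$.

For the trace, let $\Pi$ project onto the eigenvectors of $K_{t_j}$ with eigenvalue at least $\lambda$, and let $\Pi'=I-\Pi$. Lemma 6 gives $\Pi Y_j\Pi\preceq(1+2\gamma)K_{t_j}$. Since $\Pi'\preceq2\lambda T_j^2$, it also gives $\mathrm{tr}(\Pi'Y_j\Pi')\le64\lambda s$. As $Y_j\succeq0$,

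$$Y_j\preceq(1+1/q)\,\Pi Y_j\Pi+(1+q)\,\Pi'Y_j\Pi'\preceq cK_{t_j}+R_j,$$

where $c=(1+1/q)(1+2\gamma)$, $R_j\succeq0$ and $\mathrm{tr}R_j\le128q\lambda s$.

By Lemma 2, $G_0\preceq K_{t_0}+D_0$ with $D_0=(\lambda/n)I$. By (F1) and induction,

$$G_j\preceq c^jK_{t_j}+D_j,\qquad\text{where }D_j=D_{j-1}\circ C_j+c^{j-1}R_j\succeq0.$$

Entrywise multiplication by $C_j$ preserves the trace, and $c^q\le3$. So $\mathrm{tr}D_q\le385q^2\lambda s$, and

$$\mathrm{tr}(T_qG_qT_q)\le6s+\mathrm{tr}(D_q)/\lambda\le400q^2s.\qquad∎$$

The last lemma handles one tensor SRHT. It follows the usual argument of flattening and then sampling.

**Lemma 8.** *Let $\Psi$ have $n$ rows in $\mathbb C^{M_1}\otimes\mathbb C^{M_2}\otimes\mathbb C^{M_3}$, where $M_1,M_2\le N^{O(1)}$. Suppose that $\|\Psi\|^2\le3$ and $\|\Psi\|_F^2\le\ell q^2s$. Obtain $\Psi'$ by applying $S\otimes I$ to every row. Except with negligible probability,*

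$$\|\Psi'\Psi'^*-\Psi\Psi^*\|\le\gamma,\qquad\|\Psi'\|_F^2\le(1+\gamma)\|\Psi\|_F^2.$$

*Proof.* Apply $HD\otimes H'D'\otimes I$ to the rows, and let $\Psi_{ab}$ be the resulting $n\times M_3$ blocks. Each block is a polynomial of degree two in the signs, with $\mathbb E\|\Psi_{ab}\|_F^2=\|\Psi\|_F^2/(M_1M_2)$. By (F2), except with probability $M_1M_2e^{-p}$, all blocks satisfy

$$\|\Psi_{ab}\|_F^2\le e^2p^2\|\Psi\|_F^2/(M_1M_2).$$

Fix such signs. Then $\Psi'\Psi'^*$ is a sum of $M$ independent positive semi-definite matrices with total mean $\Psi\Psi^*$. Each has trace at most

$$b=e^2p^2\|\Psi\|_F^2/M\le30\gamma^2/\ell^4.$$

The variance is at most $3b$. By (F4), the first claim fails with probability at most $2ne^{-\gamma^2/(8b)}$. By the scalar Chernoff bound, the second fails with probability at most $\exp(-\gamma^2M/(3e^2p^2))$. Both probabilities are negligible. ∎

**Proof of Theorem 1.** The vectors $\bigotimes_jz_j(x_a)$ have Gram matrix $G_q$. Let $\Psi$ be $T_q$ times the matrix with these rows. By Lemma 7, $\|\Psi\|^2\le2$ and $\|\Psi\|_F^2\le400q^2s$.

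Step 5 applies fewer than $2q$ maps of the form $S\otimes I$. Since $2q\gamma\le1/\ell$, the conclusions of Lemma 8 keep its hypotheses valid at every step. So the final Gram matrix $G$ satisfies

$$\|T_q(G-K_1)T_q\|\le4q\gamma=4\epsilon/\ell.$$

We have $ZZ^T=\mathrm{Re}\,G$. The matrices $T_q$ and $K_1$ are real, so $ZZ^T$ obeys the same bound. Since $\|K_1-K\|$ is negligible, (1.1) follows. The total failure probability is at most $\delta/4+\delta/3$ plus negligible terms, which is less than $\delta$.

Steps 3 and 4 cost $O(qB(\ell^3\mathrm{nnz}(x)+m\log m))$. Step 5 costs $O(q\ell(M+Bm))$. Substituting the two settings gives the stated times. ∎

## Appendix B. Proof of Theorem 2

Put $\xi=\epsilon\lambda_0/(8n^2)$. Suppose that an SPSD matrix $K'$ is within $\xi$ of $K$ in every entry. Then $\|K-K'\|\le\epsilon\lambda/(8n)$ and $s_\lambda(K')\le2s$. Moreover, (1.1) for $K'$ with accuracy $\epsilon/2$ implies (1.1) for $K$. So it suffices to sketch such a $K'$.

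**Admissible kernels.** By Markov's inequality, all but $\xi/2$ of the mass of $\mu$ lies in $O(\log(1/\xi))$ intervals of the form $[t,2t)$.

For $u\ge0$, the function $\tau\mapsto e^{-\tau u}$ is bounded by $1$ on the complex disc with center and radius $3t/2$. By Cauchy's estimate, its Taylor polynomial of degree $r$ at $3t/2$ has error at most $3^{-r}$ on $[t,2t]$, uniformly in $u$.

On each interval, replace $\mu$ by its Gaussian quadrature rule with $O(\log(1/\xi))$ nodes. These rules have positive weights. We obtain

$$K'=\sum_{j=1}^Jw_j\Gamma_{\tau_j},\qquad J=O(\ell^2),\quad w_j>0,\quad\sum_jw_j\le1,$$

within $\xi$ of $K$ in every entry. The nodes and weights do not depend on the data.

Put $\lambda_j=\lambda/(Jw_j)\ge\lambda_0/J$. Since $w_j\Gamma_{\tau_j}\preceq K'$,

$$s_{\lambda_j}(\Gamma_{\tau_j})=s_{\lambda/J}(w_j\Gamma_{\tau_j})\le Js_\lambda(K')\le2Js.$$

Apply Theorem 1 to the points $\sqrt{\tau_j}\,x_a$, with parameters $\min(2Js,n)$, $\lambda_0/J$, $\epsilon/2$ and $\delta/J$. Multiply the features by $\sqrt{w_j}$ and concatenate them over $j$. Since $\sum_jw_j\lambda_j=\lambda$, the weighted sum of the $J$ guarantees is (1.1) for $K'$. All costs grow by a factor polynomial in $J$.

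**The $\ell_1$ kernel.** For $u\in[-R,R]$, let $f_u$ be $\mathrm{sign}(u)$ times the indicator of the interval between $0$ and $u$. Then $\|f_u-f_v\|_{L^2}^2=|u-v|$.

Project onto step functions on the coarsest dyadic partition of $[-R,R]$ whose mesh $w$ is at most $\xi/d$. This reduces each squared distance by at most $w/2$, because only two cells are affected and each loses at most $w/4$. In the Haar basis, the projection of $f_u$ has $O(\log(2+Rd/\xi))$ nonzero coefficients. It has none when $u=0$.

Replace every coordinate of $x$ by $\sqrt2$ times these coefficients. The Gaussian kernel of the new points is within $\xi$ of $e^{-\|x-y\|_1}$. Now apply Theorem 1. ∎

## Appendix C. Proof of Theorem 3

Apply Theorem 2 in setting (ii), with $\lambda_0=\min(\lambda,1)$, accuracy $\epsilon/2$ and $\delta=0.01$. Put $T=(K+\lambda I)^{-1/2}$ and $E=T(ZZ^T-K)T$, so that $\|E\|\le\epsilon/2$. Then

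$$T^{-1}\alpha=Ty,\qquad T^{-1}\tilde\alpha=(I+E)^{-1}Ty.$$

The error bound follows from $\|(I+E)^{-1}-I\|\le\epsilon$. The matrix $Z$ has $\tilde O(s/\epsilon^2)$ columns. So $\tilde\alpha$ can be found in time $\tilde O(ns^2/\epsilon^4)$, using the Woodbury identity when $Z$ is tall and a direct solve otherwise. ∎

## Appendix D. Proof of Theorem 4

We use the standard head–tail argument for projection costs. Let $\mathrm{OPT}=\sum_{i>k}\lambda_i(K)$ and $\lambda=(\mathrm{OPT}+\zeta)/k\ge\lambda_0$. Then $s_\lambda(K)\le k+\mathrm{OPT}/\lambda\le2k$. So (1.1) holds with accuracy $\epsilon'=\epsilon/40$, with probability at least $0.99$. On this event,

$$D:=ZZ^T-K=AEA,\qquad\text{where }A=(K+\lambda I)^{1/2}\text{ and }\|E\|\le\epsilon'.$$

Let $\Pi$ project onto the eigenvectors of $K$ with eigenvalue at least $\lambda$, and let $\Pi'=I-\Pi$. Then

$$\mathrm{rank}\,\Pi\le2k,\qquad\Pi A^2\Pi\preceq2K,\qquad\|A\Pi'\|^2\le2\lambda.$$

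For any rank-$k$ projector $P$, we therefore have

$$|\mathrm{tr}\,(I-P)\Pi D\Pi|\le2\epsilon'\,\mathrm{cost}(P),\qquad|\mathrm{tr}\,P\Pi'D\Pi'|\le2\epsilon'k\lambda.$$

For the cross term,

$$\begin{aligned}2|\mathrm{tr}\,(I-P)\Pi D\Pi'|&\le2\|(I-P)\Pi A\|_F\,\|\Pi EA\Pi'\|_F\\&\le2\sqrt{2\,\mathrm{cost}(P)}\cdot2\epsilon'\sqrt{k\lambda}\\&\le3\epsilon'(\mathrm{cost}(P)+k\lambda).\end{aligned}$$

The number $c=\mathrm{tr}\,\Pi'D\Pi'$ does not depend on $P$, and $k\lambda\le\mathrm{cost}(P)+\zeta$. Adding the three estimates gives

$$\big|\,\|Z-PZ\|_F^2-c-\mathrm{cost}(P)\big|\le10\epsilon'\,\mathrm{cost}(P)+5\epsilon'\zeta.$$

Let $\tilde P$ minimize $\|Z-PZ\|_F$ over a family of rank-$k$ projectors. Every $P$ in that family then satisfies

$$(1-\epsilon/4)\,\mathrm{cost}(\tilde P)\le(1+\epsilon/4)\,\mathrm{cost}(P)+\epsilon\zeta/4,$$

which implies the claimed guarantee.

In setting (ii), forming $Z$ costs $\tilde O(\mathrm{nnz}(X)+nk^2/\epsilon^2)$, and its SVD costs $\tilde O(nk^2/\epsilon^4)$.

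In setting (i), $z(x)$ depends on $x$ only through the buckets, the exceptional sums and the products $g_r^Tx$. These are $\tilde O(k/\epsilon^2)$ linear counters per point. An update to one entry of $X$ changes $\tilde O(\epsilon^{-2})$ of them. The map itself is described by $\tilde O((d+k)/\epsilon^2)$ numbers. This gives the stated space and update time. ∎
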